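\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\tran}{^{\mathsf T}}
\newcommand{\br}[1]{\langle #1\rangle}
\newcommand{\Ps}{\mathcal P_\star}
\newcommand{\Pe}{\mathcal P_{\mathrm{ex}}}
\newcommand{\bs}{b_\star}
\newcommand{\be}{b_{\mathrm{ex}}}

\title{Proper Bayes ensemble minimaxity:\\
exact thresholds under heteroscedasticity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

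\begin{abstract}
Consider estimating a $p$-variate normal mean, $p\ge3$, under squared error
loss with known diagonal covariance $\Sigma$. Maruyama, Brown and George gave
an admissible ensemble minimax estimator, derived from an improper prior. We
determine when a proper prior is possible and how many moments it can have.
A prior with a finite moment of order $k\ge0$ and a Bayes estimator that is
ensemble minimax over $\{N_p(0,\tau I):\tau>0\}$ exists if and only if
\[
 (k+2)^2\,E[1/(U\tran\Sigma^{-2}U)]<(p-2)^2\tr(\Sigma^2)/p,
\]
where $U$ is uniform on the unit sphere. When the ensemble consists of all
exchangeable priors, the exact threshold is given by a principal eigenvalue
on the sphere. Ordinary proper Bayes minimaxity requires $p\ge5$. For either
ensemble, in contrast, proper Bayes ensemble minimax estimators exist for
$p=4$ exactly when the variances are not all equal, and they exist for $p=3$
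whenever the largest variance is at least $12$ times the smallest. For $p=4$
they can be chosen to shrink more where the variance is larger.
\end{abstract}

\noindent\textit{AMS subject classifications:} Primary 62C20; secondary
62C10, 62J07.\\
\textit{Keywords:} ensemble minimaxity, proper Bayes, exchangeable prior,
Stein estimation.

\section{Introduction}

Suppose that $X\sim N_p(\theta,\Sigma)$ is observed, with $p\ge3$ and known
\[
 \Sigma=\diag(\sigma_1^2,\dots,\sigma_p^2),\qquad
 \sigma_1^2\ge\dots\ge\sigma_p^2>0 .
\]
An estimator $\delta$ of $\theta$ has risk
$R(\delta,\theta)=E\|\delta(X)-\theta\|^2$. The minimax risk is $\tr\Sigma$,
the constant risk of $X$.

Whether a minimax estimator can be Bayes for a proper prior depends on the
dimension. For $\Sigma=I$, \citet{S71} constructed such estimators when
$p\ge5$, and \citet{S72} ruled out spherically symmetric ones when $p=3,4$;
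see also \citet{Br71}. \citet{Be76} extended the construction to unequal
variances. Later constructions, such as those of \citet{FSW98} and
\citet{BSG26}, also need $p\ge5$. This is unavoidable for every $\Sigma$
(Appendix~\ref{app:ord}).

\citet{C80} objected that under heteroscedasticity minimax estimators tend to
shrink the most precise coordinates most. \emph{Ensemble minimaxity},
introduced by \citet{BNX11} in the spirit of \citet{EM73}, removes this
conflict by asking only that the average risk be at most $\tr\Sigma$ under
each prior in
\[
 \Ps=\{N_p(0,\tau I):\tau>0\}.
\]
\citet{ML12} study the same idea, coordinate by coordinate, under the name
Model-II minimaxity. \citet{MBG22} proved ensemble minimaxity of a James--Stein
variant and of the admissible estimator
\begin{equation}\label{eq:mbg}
 x-\phi_{p-2}(\|x\|^2/\sigma_1^2)\frac{\Sigma x}{\|x\|^2},
 \qquad
 \phi_a(z)=z\,\frac{\int_0^1\lambda^{a/2}e^{-\lambda z/2}\rd\lambda}
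                   {\int_0^1\lambda^{a/2-1}e^{-\lambda z/2}\rd\lambda}.
\end{equation}
The prior behind \eqref{eq:mbg} is improper. We ask how far this result can be
strengthened. Can the prior be proper, and how light can its tails be? Can
$\Ps$ be replaced at the same time by the class $\Pe$ of all exchangeable
priors, which is what motivates the ensemble risk in the first place?

We answer these questions exactly, with lower bounds that cover all proper
priors and include the boundary cases. Put
\begin{equation}\label{eq:MH}
 q(x)=x\tran\Sigma^{-2}x,\qquad M=\frac{\tr\Sigma^2}{p},\qquad
 H=E\frac1{q(U)},\qquad \bs=(p-2)\sqrt{M/H},
\end{equation}
where $U$ is uniform on the unit sphere $S\subset\mathbb R^p$. For $\Ps$, a
prior with a finite moment of order $k\ge0$ is possible if and only if
$k+2<\bs$; the case $k=0$ is propriety. For $\Pe$ the condition is $k+2<\be$,
where $\be^2$ is a principal eigenvalue defined in Section~\ref{sec:prelim}.
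Both thresholds equal $p-2$ when the variances are equal, and
\[
 p-2<\be<\bs
\]
otherwise. Thus in dimension four any inequality among the variances, however
slight, allows a proper Bayes estimator to improve on $X$ under every
exchangeable prior. In dimension three there is a transition: such an
estimator exists for the variances $(6,1,1)$ and does not for $(5,1,1)$. We
know of no earlier proper Bayes ensemble minimax estimator with $p<5$.

For $\Ps$ the threshold is approached by the explicit Bayes estimators
\begin{equation}\label{eq:new}
 x-\phi_{p-2}(\|x\|^2/L)\frac{\Sigma x}{\|x\|^2}
  -\phi_b(q(x)/K)\frac{\Sigma^{-1}x}{q(x)} .
\end{equation}
The first correction is a rescaled version of the one in \eqref{eq:mbg}. The
second has the direction of \citet{Be76}, and it supplies the extra decay that
makes the prior proper. For large $\tau$ its cost is proportional to $H$,
whereas the same decay obtained in the direction $\Sigma x$ has a cost
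proportional to $M\ge H$. A different combination of Berger's direction with a
Bayes direction was used by \citet{T15} for ordinary minimaxity.

Section~\ref{sec:prelim} defines the thresholds and collects some risk
identities. Section~\ref{sec:main} states the main theorem, proves the lower
bounds, and then gives the constructions, including one for $p\ge4$ that meets
Casella's objection. The appendices treat ordinary minimaxity and the
eigenvalue problem.

\section{Minimaxity, ensemble minimaxity and proper priors}\label{sec:prelim}

Write $G(\delta,\theta)=\tr\Sigma-R(\delta,\theta)$ for the gain over $X$, and
$\bar G(\delta,\tau)$ for its mean under $N_p(0,\tau I)$. The minimum Bayes
risk under $N_p(0,\tau I)$ tends to $\tr\Sigma$ as $\tau\to\infty$. Hence, for
$\mathcal P=\Ps$ or $\Pe$, an estimator minimizes the maximum Bayes risk over
$\mathcal P$ exactly when its mean gain is nonnegative under every member of
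$\mathcal P$. It is then called ensemble minimax with respect to $\mathcal P$.

Let $\varphi_V$ be the $N_p(0,V)$ density. A probability measure $\pi$ has the
smooth positive marginal $m=\pi*\varphi_\Sigma$ and the Bayes estimator
\[
 \delta_\pi(x)=x+\Sigma\nabla\log m(x).
\]
Its Bayes risk is at most $\tr\Sigma$, so it is the unique Bayes rule and is
admissible. We stress that $\pi$ need not belong to $\mathcal P$.

For a smooth function $\psi$ on $S$, with spherical gradient $\nabla_S\psi$,
put
\[
 \mathcal E(\psi)=M\,E\big[(p-2)^2\psi(U)^2+4\|\nabla_S\psi(U)\|^2\big],
 \qquad
 \mathcal H(\psi)=E\big[\psi(U)^2/q(U)\big].
\]
Then $\bs^2=\mathcal E(1)/\mathcal H(1)$. Define
\begin{equation}\label{eq:be}
 \be^2=\inf\{\mathcal E(\psi)/\mathcal H(\psi):
 \psi\not\equiv0\text{ invariant under permutations of the coordinates}\}.
\end{equation}
Let $w(u)$ be the average of $1/q(Pu)$ over the $p!$ permutation matrices $P$,
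and let $\Delta_S$ be the Laplacian on $S$. The next result is proved in
Appendix~\ref{app:eig}.

\begin{prop}\label{prop:eig}
The infimum \eqref{eq:be} is attained by a smooth $\psi_0>0$, invariant under
permutations and sign changes of the coordinates, which satisfies
\begin{equation}\label{eq:EL}
 M\{(p-2)^2\psi_0-4\Delta_S\psi_0\}=\be^2\,w\psi_0 .
\end{equation}
If the variances are all equal then $\be=\bs=p-2$, and otherwise
$p-2<\be<\bs$. In all cases
\begin{equation}\label{eq:gap}
 \be^{-2}\le\bs^{-2}+(p+6)^{-2}.
\end{equation}
\end{prop}

We shall use three risk identities. Put $A=\Sigma^2$ and
$\|v\|_A^2=v\tran Av$. First, let $n\ge0$ be integrable and
$\mu=n*\varphi_\Sigma$. The excess Bayes risk of an estimator under $n$ is its
integrated squared distance from the posterior mean $x+\Sigma\nabla\log\mu$.
Applying this to $X$ and to $\delta_\pi$ gives, as in \citet{Br71},
\begin{equation}\label{eq:brown}
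 \int G(\delta_\pi,\theta)n(\theta)\rd\theta
 =\int\mu\|\nabla\log\mu\|_A^2\rd x-\int\mu\|\nabla\log(\mu/m)\|_A^2\rd x ,
\end{equation}
where the first integral on the right is finite. Second, if the first and
second derivatives of $\log m$ are bounded, the identity of \citet{St81} gives
\begin{equation}\label{eq:stein}
 G(\delta_\pi,\theta)=E_\theta D[m](X),\qquad
 D[m]=-2\dv(A\nabla\log m)-\|\nabla\log m\|_A^2
     =-\frac{4\dv(A\nabla\sqrt m)}{\sqrt m}.
\end{equation}
Third, suppose $m(x)=m_1(x)F(q(x))$. Put $\phi(q)=-2qF'(q)/F(q)$ and
$\alpha(x)=-x\tran\nabla\log m_1(x)$. Since
$A\nabla\log F(q(x))=-\phi(q)x/q$,
\begin{equation}\label{eq:prod}
 D[m]=D[m_1]+4\phi'(q)-\frac{\phi(q)}{q}\big\{\phi(q)+2(\alpha-p+2)\big\}.
\end{equation}

Finally, let $\br x=(1+\|x\|^2)^{1/2}$, $\xi\sim N_p(0,\Sigma)$,
$0<\varepsilon\le1$ and $s\ge0$. The inequality
$\br{x+y}^{-1}\le\sqrt2\,\br y\br x^{-1}$ gives
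$E\br{x+\varepsilon\xi}^{-s}\le C\br x^{-s}$ and, with the mean value theorem,
\begin{equation}\label{eq:smooth}
 \|\nabla f\|\le B\br\cdot^{-s}\quad\Longrightarrow\quad
 |Ef(x+\varepsilon\xi)-f(x)|\le CB\varepsilon\br x^{-s},
\end{equation}
where $C$ depends only on $s$ and $\Sigma$. Below, $c$ and $C$ are positive
constants that may change from line to line, and $\nabla^j$ is the array of
derivatives of order $j$. We write $r$ and $u$ for the norm and the direction
of the current variable.

\section{Proper Bayes ensemble minimaxity}\label{sec:main}

\subsection{A general theorem}

For real $k\ge0$, let $\Pi_k$ be the set of probability measures $\pi$ on
$\mathbb R^p$ with $\int\|\theta\|^k\pi(\mathrm d\theta)<\infty$. Thus $\Pi_0$
consists of all proper priors.

\begin{thm}\label{thm:main}
Let $p\ge3$ and $k\ge0$.
\begin{enumerate}
\item There is a $\pi\in\Pi_k$ for which $\delta_\pi$ is ensemble minimax with
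respect to $\Ps$ if and only if $k+2<\bs$.
\item There is a $\pi\in\Pi_k$ for which $\delta_\pi$ is ensemble minimax with
respect to $\Pe$ if and only if $k+2<\be$.
\end{enumerate}
\end{thm}

Necessity is proved in Section~\ref{sec:lower}, and sufficiency in
Sections~\ref{sec:explicit} and~\ref{sec:exch}. The case $k=0$ gives the
following.

\begin{corollary}\label{cor:dim}
A proper Bayes ensemble minimax estimator exists
\begin{enumerate}
\item for $p\ge5$, with respect to either class, for every $\Sigma$;
\item for $p=4$, with respect to either class, if and only if
$\sigma_1^2>\sigma_4^2$;
\item for $p=3$, with respect to $\Ps$, if and only if
\[
 \int_0^\infty\prod_{i=1}^3(1+t/\sigma_i^4)^{-1/2}\rd t
 <\frac16\sum_{i=1}^3\sigma_i^4 .
\]
\end{enumerate}
For $p=3$ one exists for both classes if $\sigma_1^2\ge12\sigma_3^2$, and for
neither if $\sigma_1^2\le2\sigma_3^2$.
\end{corollary}

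\begin{proof}
Parts 1 and 2 follow from Proposition~\ref{prop:eig}. For $Z\sim N_p(0,I)$ we
have $E[1/q(Z)]=H/(p-2)$. Writing $1/q=\frac12\int_0^\infty e^{-tq/2}\rd t$,
we get
\begin{equation}\label{eq:H}
 H=\frac{p-2}{2}\int_0^\infty\prod_{i=1}^p(1+t/\sigma_i^4)^{-1/2}\rd t .
\end{equation}
For $p=3$ the condition $\bs>2$ reads $4H<M$, which is Part 3. It fails when
$\sigma_1^2\le2\sigma_3^2$, because $H\ge\sigma_3^4$ and $M\le\sigma_1^4$. In
the other direction, \eqref{eq:H} gives
\[
 H\le\frac12\int_0^\infty
 \frac{\sigma_3^2\,t^{-1/2}}{1+t/(\sigma_1^2\sigma_2^2)}\rd t
 =\frac\pi2\,\sigma_1\sigma_2\sigma_3^2 .
\]
Also $M\ge(\sigma_1^4+\sigma_2^4)/3$ and $\max_s s/(1+s^4)=3^{3/4}/4$. Hence
$H/M\le2.7\,\sigma_3^2/\sigma_1^2$. If $\sigma_1^2\ge12\sigma_3^2$, then
\eqref{eq:gap} yields $\be^{-2}\le0.225+1/81<1/4$.
\end{proof}

\subsection{A lower bound for all proper priors}\label{sec:lower}

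We average the gain against truncated versions of a prior that is homogeneous
of degree $2-p$. Let $\psi$ be smooth, positive and permutation invariant on
$S$, and put $\mu_0=r^{2-p}\psi(u)^2$. Call nonnegative integrable $C^2$
functions $n_T$, $T\ge2$, a \emph{test family} for $\psi$ if, with constants
independent of $T$,
\begin{enumerate}
\item[(N1)] $\|\nabla^jn_T(\theta)\|\le C\br\theta^{2-p-j}$ for $j=1,2$;
\item[(N2)] $n_T(\theta)\ge c\br\theta^{2-p}$ for $r\le2T$;
\item[(N3)] $\|\nabla^j(n_T-\mu_0)\|\le Cr^{2-p-j}(1/r+r/T)$ for
$1\le r\le T$ and $j=0,1$;
\item[(N4)] $\int_{\{n_T>0\}}\br\theta^2\|\nabla n_T\|^2/n_T\rd\theta\le CT^2$.
\end{enumerate}
Let $|S|$ denote the surface area of $S$.

\begin{lemma}\label{lem:key}
For every test family and every $\pi\in\Pi_k$,
\[
 \liminf_{T\to\infty}\left[\frac1{|S|}\int G(\delta_\pi,\theta)n_T(\theta)
 \rd\theta-\{\mathcal E(\psi)-(k+2)^2\mathcal H(\psi)\}\log T\right]=-\infty .
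\]
\end{lemma}

\begin{proof}
Put $b=k+2$, $\mu=n_T*\varphi_\Sigma$, $\omega=\mu/\mu_0$ and
$e(r)=1/r+r/T$. All $O(\cdot)$ terms are uniform in $T$ and in the direction
$u$. Restricting the convolution to $\|\xi\|\le1$ and using (N2) gives
$\mu(x)\ge c\br x^{2-p}$ for $r\le T$. By (N1) and \eqref{eq:smooth},
$\|\nabla^j(\mu-n_T)\|\le C\br x^{1-p-j}$ for $j=0,1$. Together with (N3),
this shows that on the shell $1\le r\le T$,
\begin{equation}\label{eq:omega}
 \omega\ge c,\qquad |\omega-1|+r\|\nabla\omega\|\le Ce(r).
\end{equation}
Note that $e\le2$ on the shell and that $\int_1^Te(r)\rd r/r\le2$. We now
estimate the two integrals on the right of \eqref{eq:brown}.

\emph{The first integral.} On $r<1$ its integrand is bounded. By
Cauchy--Schwarz,
$\|\nabla\mu\|^2/\mu\le(\|\nabla n_T\|^2/n_T)*\varphi_\Sigma$. So Markov's
inequality and (N4) bound the contribution of $r>T$ by
\[
 CT^{-2}\int(\|\theta\|^2+\tr\Sigma)\|\nabla n_T\|^2/n_T\rd\theta=O(1).
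\]
On the shell, \eqref{eq:omega} gives
$\mu\|\nabla\log\mu\|_A^2=\mu_0\|\nabla\log\mu_0\|_A^2+O(r^{-p}e(r))$.
The integral of $\mu_0(\partial_i\log\mu_0)^2$ over the shell does not depend
on $i$, by permutation invariance, so $A$ may be replaced by $MI$. Since
$r\nabla\log\mu_0=(2-p)u+2\nabla_S\psi/\psi$, we obtain
\begin{equation}\label{eq:first}
 \frac1{|S|}\int\mu\|\nabla\log\mu\|_A^2\rd x=\mathcal E(\psi)\log T+O(1).
\end{equation}

\emph{The second integral.} We keep only the shell. Let
$y=r\,\partial_r\log(\mu/m)$. Because $(u\tran v)^2\le q(u)\|v\|_A^2$ for every
$v$, and $\omega y^2\ge2by-b^2/\omega$,
\[
 \frac1{|S|}\int\mu\|\nabla\log(\mu/m)\|_A^2\rd x
 \ge E\left[\frac{\psi(U)^2}{q(U)}\int_1^T
 \Big(2by-\frac{b^2}{\omega}\Big)\frac{\rd r}{r}\right],
\]
where the inner integral runs along the ray through $U$. By \eqref{eq:omega},
$\int_1^T\rd r/(r\omega)=\log T+O(1)$. Since $\log m$ is bounded on $S$, we
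also have
\[
 \int_1^Ty\,\frac{\rd r}{r}=(2-p)\log T-\log m(TU)+O(1)
 =b\log T-\log\{T^{p+k}m(TU)\}+O(1).
\]
Put $J(T)=T^{p+k}E\,m(TU)$. Jensen's inequality for the bounded probability
density $\psi^2/\{q\,\mathcal H(\psi)\}$ on $S$ now gives
\begin{equation}\label{eq:second}
 \frac1{|S|}\int\mu\|\nabla\log(\mu/m)\|_A^2\rd x
 \ge b^2\mathcal H(\psi)\log T-2b\,\mathcal H(\psi)\log J(T)-C .
\end{equation}

By \eqref{eq:brown}, \eqref{eq:first} and \eqref{eq:second}, the expression in
brackets in the lemma is at most $2b\,\mathcal H(\psi)\log J(T)+C$. Finally,
$|S|\int_0^\infty J(T)\rd T/T=\int\|x\|^km(x)\rd x<\infty$, so
$\liminf_{T\to\infty}J(T)=0$.
\end{proof}

For normal ensembles the lemma gives a quantitative bound. Define
\[
 \gamma(b)=(p-2)M-\frac{b^2H}{p-2}=\frac{H}{p-2}(\bs^2-b^2).
\]

\begin{thm}\label{thm:lower}
For every $\pi\in\Pi_k$,
\[
 \liminf_{T\to\infty}\left\{\int_1^T\bar G(\delta_\pi,\tau)\rd\tau
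 -\gamma(k+2)\log T\right\}=-\infty .
\]
In particular,
$\liminf_{\tau\to\infty}\tau\bar G(\delta_\pi,\tau)\le\gamma(k+2)$. If
$k+2\ge\bs$, then $\bar G(\delta_\pi,\tau)<0$ for some arbitrarily large values
of $\tau$.
\end{thm}

\begin{proof}
Take $n_T=\int_1^{T^2}\varphi_{\tau I}\rd\tau$ and
\[
 \mu_0=\int_0^\infty\varphi_{\tau I}\rd\tau=\frac{2\,r^{2-p}}{(p-2)|S|},
\]
so that $\psi$ is constant. We have
$\|\nabla^j\varphi_{\tau I}\|\le C\tau^{-(p+j)/2}e^{-r^2/(4\tau)}$. Integrating
this over $\tau>1$ gives (N1). For $1\le r\le T$, its integral over $\tau<1$ is
$O(r^{1-p-j})$ and its integral over $\tau>T^2$ is $O(T^{2-p-j})$, which gives
(N3). For (N2), keep only $\tau\in[t,2t]$ with $t=\max(1,r^2/8)$. For (N4),
Cauchy--Schwarz gives
$\|\nabla n_T\|^2/n_T\le\int_1^{T^2}r^2\tau^{-2}\varphi_{\tau I}\rd\tau$, and
$\int\br\theta^2r^2\tau^{-2}\varphi_{\tau I}\rd\theta$ is bounded for
$\tau\ge1$. Since
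$|S|\{\mathcal E(\psi)-b^2\mathcal H(\psi)\}=2\gamma(b)$, the first assertion
is Lemma~\ref{lem:key} with $T^2$ renamed $T$.

The other assertions follow from the first once $\bar G$ is known to be locally
bounded in $\tau$. Jensen's inequality under the posterior gives
\[
 E\big[\tfrac12(x-\theta)\tran\Sigma^{-1}(x-\theta)\mid x\big]
 \le\log\{\varphi_\Sigma(0)/m(x)\}\le C\br x^2 .
\]
Thus $\delta_\pi$ grows at most linearly, which suffices.
\end{proof}

\begin{proof}[Proof of necessity in Theorem~\ref{thm:main}]
Part 1 is contained in Theorem~\ref{thm:lower}. For Part 2 take $\psi=\psi_0$.
Let $f$ be smooth, positive, permutation invariant and equal to $\sqrt{\mu_0}$
for $r\ge1$. Let $\eta$ be a smooth radial function equal to $1$ for $r\le2$
and to $0$ for $r\ge3$. Put $n_T(\theta)=f(\theta)^2\eta(\theta/T)^2$. Then
(N1)--(N3) are immediate. Also
$\|\nabla n_T\|^2/n_T\le C\br\theta^{-p}$, and $n_T$ vanishes for $r\ge3T$,
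which gives (N4). If $k+2\ge\be$, then
$\mathcal E(\psi_0)\le(k+2)^2\mathcal H(\psi_0)$, and Lemma~\ref{lem:key} shows
that $\int G(\delta_\pi,\theta)n_T(\theta)\rd\theta<0$ for some $T$. But $n_T$
is a multiple of an exchangeable probability density.
\end{proof}

\subsection{An explicit proper Bayes ensemble minimax estimator}
\label{sec:explicit}

Fix $b>2$ and $L,K>0$ with
\begin{equation}\label{eq:LK}
 \sigma_1^2/L+1/(K\sigma_p^2)\le1 .
\end{equation}
For $(\lambda,\nu)\in(0,1)^2$ put $B=\lambda I/L+\nu\Sigma^{-2}/K$. By
\eqref{eq:LK}, $B^{-1}-\Sigma$ is positive definite. Consider the following
two-parameter version of the hierarchical priors of \citet{S71} and
\citet{Be76}:
\begin{equation}\label{eq:prior}
 \theta\mid\lambda,\nu\sim N_p(0,B^{-1}-\Sigma),\qquad
 \pi(\lambda,\nu)\propto\lambda^{p/2-2}\nu^{b/2-1}(\det B)^{-1/2}.
\end{equation}

\begin{thm}\label{thm:explicit}
The prior \eqref{eq:prior} belongs to $\Pi_k$ for $0\le k<b-2$. Its Bayes
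estimator $\delta$ is \eqref{eq:new}, and for all $\tau>0$,
\begin{equation}\label{eq:bound}
 (\tau+4L)\,\bar G(\delta,\tau)\ge
 \gamma(b)-\frac{(p-2)M\sigma_1^2}{L}-\frac{4bL}{K}.
\end{equation}
\end{thm}

\begin{proof}
The eigenvalues of $B$ are comparable to $\lambda+\nu$. So the unnormalized
$k$th moment is at most a constant times
\[
 \int_0^1\!\!\int_0^1\lambda^{p/2-2}\nu^{b/2-1}(\lambda+\nu)^{-(p+k)/2}
 \rd\lambda\rd\nu .
\]
The integrand is homogeneous of degree $(b-k)/2-3$ and integrable in the angle,
so the integral is finite when $b>k+2$. Put
$F_a(z)=\int_0^1\lambda^{a/2-1}e^{-\lambda z/2}\rd\lambda$. Since
$X\mid\lambda,\nu\sim N_p(0,B^{-1})$,
\[
 m(x)\propto m_1(x)F_b(q(x)/K),\qquad m_1(x)=F_{p-2}(\|x\|^2/L).
\]
As $\phi_a(z)=-2zF_a'(z)/F_a(z)$, this gives \eqref{eq:new}.

We record some standard properties of $\phi_a$. The ratio $\phi_a(z)/z$ is the
mean of $\lambda$ under the density proportional to
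$\lambda^{a/2-1}e^{-\lambda z/2}$ on $(0,1)$, so it is decreasing in $z$ and
less than $1$. Integration by parts gives
$\phi_a(z)=a-2/\{e^{z/2}F_a(z)\}$, so $\phi_a$ is increasing and less than $a$.
Integrating the derivative of $\lambda^{a/2}(1-\lambda)e^{-\lambda z/2}$ gives
$a=(a+2)E\lambda+zE[\lambda(1-\lambda)]$. Therefore
\begin{equation}\label{eq:phi}
 \frac{az}{z+a+2}\le\phi_a(z)\le\min(a,z).
\end{equation}
Since also $z\operatorname{Var}\lambda\le\phi_a(z)\le a$, the first and second
derivatives of $\log m_1$ and $\log m$ are bounded.

Under the ensemble, $X\sim N_p(0,V)$ with $V=\Sigma+\tau I$. In
\eqref{eq:prod} we have $\alpha=\phi_{p-2}(\|x\|^2/L)\le p-2$. Hence
\begin{equation}\label{eq:split}
 \bar G(\delta,\tau)\ge E\,D[m_1](X)-E\,\frac{\phi_b(q(X)/K)^2}{q(X)} .
\end{equation}

For the first term we adapt the correlation argument of
\citet[Theorem 3.1]{MBG22}. Put $\rho=\phi_{p-2}(\|X\|^2/L)/\|X\|^2$ and
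$v_1=\sigma_1^2+\tau$. Write $X=\sqrt W\,V^{1/2}U$ with $W\sim\chi^2_p$
independent of $U$. Integration by parts under $N_p(0,V)$ gives
\[
 E\,D[m_1]=E\big[2\rho X\tran V^{-1}AX-\rho^2X\tran AX\big]
 \ge E\big[U\tran AU\,(2W\rho-v_1W\rho^2)\big].
\]
Given $U$, the quantity $W\rho$ increases in $W$ and $\rho$ decreases. So
$E[W\rho^2\mid U]\le E[W\rho\mid U]\,E[\rho\mid U]$. Now use \eqref{eq:phi},
$\tau W\le\|X\|^2\le v_1W$ and $E[1/W]=1/(p-2)$. They give
\[
 v_1E[\rho\mid U]\le\frac{v_1}{\max(L,\tau)}\le1+\frac{\sigma_1^2}{L}
\]
and, with Jensen's inequality and $\sigma_1^2<L$,
\[
 E[W\rho\mid U]\ge E\,\frac{p-2}{v_1+pL/W}
 \ge\frac{p-2}{v_1+pL/(p-2)}\ge\frac{p-2}{\tau+4L}.
\]
Since $E[U\tran AU]=M$, we conclude that
$(\tau+4L)E\,D[m_1]\ge(1-\sigma_1^2/L)(p-2)M$.

For the second term in \eqref{eq:split}, \eqref{eq:phi} gives
$\phi_b(q/K)^2/q\le\min(b^2/q,\,b/K)$. Also $E[1/q(X)]\le H/\{(p-2)\tau\}$,
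because $V$ is diagonal with entries at least $\tau$. Therefore
\[
 (\tau+4L)\,E\,\frac{\phi_b(q(X)/K)^2}{q(X)}\le\frac{b^2H}{p-2}+\frac{4bL}{K}.
\]
Subtracting proves \eqref{eq:bound}.
\end{proof}

If $k+2<\bs$, choose $b\in(k+2,\bs)$, then $L$ large, then $K$ large. The right
side of \eqref{eq:bound} is then positive, which completes the proof of
Theorem~\ref{thm:main}, Part 1. Letting $b\downarrow k+2$ shows that the
constant in Theorem~\ref{thm:lower} is also exact.

\begin{corollary}
For every $k\ge0$,
\[
 \sup_{\pi\in\Pi_k}\ \liminf_{\tau\to\infty}\ \tau\bar G(\delta_\pi,\tau)
 =\gamma(k+2).
\]
When $\gamma(k+2)>0$, the supremum is unchanged if $\delta_\pi$ is required to
be ensemble minimax with respect to $\Ps$.
\end{corollary}

\subsection{All exchangeable priors}\label{sec:exch}

Call a smooth positive function $h$ on $\mathbb R^p$ \emph{regular of order
$s$} if
\[
 c\br y^{-s}\le h(y)\le C\br y^{-s},\qquad
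 \|\nabla^j\log h(y)\|\le C\br y^{-j}\quad(j=1,2,3).
\]
Let $\bar D[h](y)$ be the average of $D[h](Py)$ over all permutation matrices.
If $f>0$ is permutation invariant and $\Delta$ is the Laplacian on
$\mathbb R^p$, then \eqref{eq:stein} gives
\begin{equation}\label{eq:sym}
 \bar D[f^2]=-4M\,\Delta f/f .
\end{equation}
The first lemma passes from $\bar D$ to the risk by flattening the prior.
Rescaling, combined with separate treatment of a ball and its complement, was
used in a related way by \citet{BSG26}.

\begin{lemma}\label{lem:scale}
Let $h$ be regular of order $s>p+k$, with $\bar D[h](y)\ge c_0\br y^{-2}$ for
some $c_0>0$. For all sufficiently large $\ell$, the prior with density
proportional to $h(\theta/\ell)$ belongs to $\Pi_k$, and its Bayes estimator
has positive mean gain under every exchangeable prior. Its marginal density is
proportional to $h_\ell(x/\ell)$, where $h_\ell(y)=Eh(y+\xi/\ell)$ satisfies
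\begin{equation}\label{eq:hl}
 \|\nabla^j(\log h_\ell-\log h)(y)\|\le C\ell^{-1}\br y^{-j-1}
 \qquad(j=1,2).
\end{equation}
\end{lemma}

\begin{proof}
The moment claim and the form of the marginal are immediate. Regularity gives
$\|\nabla^jh\|\le C\br y^{-s-j}$ for $j\le3$. By \eqref{eq:smooth},
$\|\nabla^j(h_\ell-h)\|\le C\ell^{-1}\br y^{-s-j-1}$ for $j\le2$. Hence
$\|\nabla^j(h_\ell/h-1)\|\le C\ell^{-1}\br y^{-j-1}$ for $j\le2$, and
\eqref{eq:hl} follows for large $\ell$. Consequently
\[
 |D[h_\ell]-D[h]|\le C\ell^{-1}\br y^{-3},\qquad\text{and also}\qquad
 \|\nabla D[h]\|\le C\br y^{-3}.
\]
With $y=\theta/\ell$, \eqref{eq:stein} and \eqref{eq:smooth} give
\[
 \ell^2G(\delta_\pi,\theta)=E\,D[h_\ell](y+\xi/\ell)
 =D[h](y)+O(\ell^{-1}\br y^{-3})
\]
uniformly in $\theta$. The average of this bounded function over permutations
of $\theta$ is at least $(c_0-C/\ell)\br y^{-2}$, which is positive for large
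$\ell$. Under an exchangeable prior, a function and its permutation average
have the same mean.
\end{proof}

\begin{lemma}\label{lem:profile}
For $0<b<\be$ there is a regular function $h$ of order $p-2+b$, even in each
coordinate, with $\bar D[h](y)\ge c_0\br y^{-2}$ for some $c_0>0$.
\end{lemma}

\begin{proof}
Let $f_0=r^{-(p-2)/2}\psi_0(u)$. By \eqref{eq:EL}, for $r>0$,
\[
 -4M\,\Delta f_0/f_0=\be^2\,w(u)/r^2>0 .
\]
Choose a smooth, concave, nondecreasing $\Phi$ with $\Phi(t)=t$ for $t\le1$ and
$\Phi$ constant for $t\ge2$. Then $\Phi(f_0)$ is constant near the origin, and
it is smooth and superharmonic on $\mathbb R^p$. Put
\[
 f_1=\Phi(f_0)+\br y^{2-p},\qquad m_1=f_1^2 .
\]
Both are invariant under permutations and sign changes. Since
$\Delta\br y^{2-p}=-p(p-2)\br y^{-p-2}$, \eqref{eq:sym} shows that
$\bar D[m_1]>0$ everywhere.

For large $r$ we have $f_1=f_0+\br y^{2-p}$, and the $j$th derivatives of the
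second summand are $O(r^{-(p-2)/2}\cdot r^{-j}f_0)$. Hence $m_1$ is regular of
order $p-2$. Moreover $\alpha(y)=-y\tran\nabla\log m_1(y)$ is bounded and
permutation invariant, and uniformly in $u$ as $r\to\infty$,
\begin{equation}\label{eq:asy}
 \alpha\to p-2,\qquad r^2\bar D[m_1]\to\be^2\,w(u).
\end{equation}

Now take $h=m_1(1+q/K)^{-b/2}$, which is regular of order $p-2+b$ and even in
each coordinate. Apply \eqref{eq:prod} with $\phi(q)=bq/(K+q)$ and average over
permutations. This gives
\[
 \bar D[h]\ge\bar D[m_1]-b\,\{b+2|\alpha-p+2|\}\min\{w(u)/r^2,\ 1/K\}.
\]
By \eqref{eq:asy} there is an $r_0$, not depending on $K$, such that
$r^2\bar D[h]\ge\frac12(\be^2-b^2)\min_Sw$ for $r\ge r_0$. On the ball
$r\le r_0$, the function $\bar D[m_1]$ has a positive minimum and the
subtracted term is at most $C/K$. So any large enough $K$ will do.
\end{proof}

If $k+2<\be$, take $b\in(k+2,\be)$ in Lemma~\ref{lem:profile}. Then
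$p-2+b>p+k$, so Lemma~\ref{lem:scale} applies. This completes the proof of
Theorem~\ref{thm:main}.

\subsection{A well-conditioned proper Bayes James--Stein variant}

The estimator \eqref{eq:new} need not shrink more where the variance is larger.
For $p\ge4$ this property can be recovered while still going beyond the
homoscedastic moment limit $k<p-4$. The resulting estimator is a small relative
perturbation of a member of the James--Stein family in
\citet[Section 3.2]{MBG22}.

\begin{thm}\label{thm:well}
Let $p\ge4$, $\sigma_1^2>\sigma_p^2$ and $\varepsilon>0$. For all sufficiently
large $\ell$ there is a $\pi\in\Pi_{p-4}$ such that $\delta_\pi$ is ensemble
minimax with respect to $\Pe$ and
\[
 \delta_{\pi,i}(x)=\left(1-\frac{c_i(x)\,\sigma_i^2}{\ell^2+\|x\|^2}\right)x_i,
 \qquad |c_i(x)-2(p-2)|\le\varepsilon\quad\text{for all $i$ and $x$}.
\]
In particular, for small $\varepsilon$ and large $\ell$, the shrinkage amounts
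$c_i(x)\sigma_i^2/(\ell^2+\|x\|^2)$ lie in $(0,1)$, and coordinate $i$ is
shrunk more than coordinate $j$ whenever $\sigma_i^2>\sigma_j^2$.
\end{thm}

\begin{proof}
By Proposition~\ref{prop:eig} we can choose $b\in(p-2,\be)$. Let $h^{(1)}$ be
the function given by Lemma~\ref{lem:profile}, and let
$h^{(0)}=\br y^{-2(p-2)}$. By \eqref{eq:sym}, $\bar D[h^{(0)}]>0$. For $0<t<1$
put $h=(h^{(0)})^{1-t}(h^{(1)})^t$. This function is regular of order
\[
 2(p-2)+t(b-p+2)>p+(p-4).
\]
Since $D[h]$ is concave in $\log h$, we have
$\bar D[h]\ge t\bar D[h^{(1)}]\ge tc_0\br y^{-2}$. Thus Lemma~\ref{lem:scale}
applies with $k=p-4$.

Let $F=\log h_\ell-\log h^{(0)}$, which is even in each coordinate. By
regularity and \eqref{eq:hl}, taking first $t$ small and then $\ell$ large
ensures that $\|\nabla^jF\|\le\frac12\varepsilon\br y^{-j}$ for $j=1,2$. We
claim that
\begin{equation}\label{eq:F}
 |\partial_iF(y)|\le\varepsilon\,|y_i|\,\br y^{-2}.
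\end{equation}
If $|y_i|\ge\br y/2$, this follows from the bound for $j=1$. Otherwise join $y$
to its projection on $\{y_i=0\}$, where $\partial_iF$ vanishes. Along this
segment $\br\cdot^2\ge\frac34\br y^2$, and \eqref{eq:F} follows from the bound
for $j=2$. Finally, with $y=x/\ell$,
\[
 \delta_{\pi,i}(x)=x_i+\frac{\sigma_i^2}{\ell}
 \left\{-\frac{2(p-2)y_i}{\br y^2}+\partial_iF(y)\right\},
\]
which has the stated form by \eqref{eq:F}.
\end{proof}

\begin{remark}
Theorem~\ref{thm:well} does not cover $p=3$, and we have not determined the
exact moment threshold under the ordering constraint. The scale constants in
our constructions are not optimized. They must be large near the thresholds,
and the gain over $X$ is then small.
\end{remark}

\subsection{Numerical values of the thresholds}

For $\Sigma=\diag(\kappa,1,\dots,1)$ with $\kappa>1$, formula \eqref{eq:H}
gives
\[
 H=\frac{\kappa\operatorname{arccosh}\kappa}{\sqrt{\kappa^2-1}}\quad(p=3),
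 \qquad H=\frac{2\kappa}{\kappa+1}\quad(p=4).
\]
Table~\ref{tab} shows $\bs$ and the lower bound for $\be$ from \eqref{eq:gap}.
A threshold above $2$ permits a proper prior, one above $3$ a prior with a
mean, and one above $4$ a prior with finite variance. For $p=3$, propriety is
impossible for both classes at $\kappa=5$ and possible for both at $\kappa=6$.
In both dimensions $\bs\to\infty$ as $\kappa\to\infty$, so for $\Ps$ the
dimension alone places no limit on the number of moments.

\begin{table}[ht]
\centering
\caption{Thresholds for $\Sigma=\diag(\kappa,1,\dots,1)$, rounded down}
\label{tab}
\medskip
\begin{tabular}{llcccc}
\toprule
 & $\kappa$ & 2 & 5 & 6 & 10\\
\midrule
$p=3$ & $\bs$ & 1.14 & 1.96 & 2.24 & 3.36\\
      & lower bound for $\be$ & 1.13 & 1.91 & 2.17 & 3.14\\
$p=4$ & $\bs$ & 2.29 & 4.09 & 4.76 & 7.52\\
      & lower bound for $\be$ & 2.23 & 3.79 & 4.30 & 6.01\\
\bottomrule
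\end{tabular}
\end{table}

\appendix

\section{Ordinary minimaxity}\label{app:ord}

The advantage of unequal variances disappears under two stronger requirements.
For $k=0$ and $\Sigma=I$, the first part below is the classical nonexistence
result recalled in the introduction.

\begin{prop}
Let $p\ge3$ and $\pi\in\Pi_k$. Then $k<p-4$ if either
\begin{enumerate}
\item $\delta_\pi$ is minimax in the ordinary sense, or
\item for every $i$ and $\tau$, the $i$th coordinate of $\delta_\pi$ has Bayes
risk at most $\sigma_i^2$ under $N_p(0,\tau I)$.
\end{enumerate}
\end{prop}

\begin{proof}
Under the loss $\sum d_i(\delta_i-\theta_i)^2$ with $d_i>0$, the Bayes
estimator is unchanged and \eqref{eq:brown} holds with
$A=\diag(d_i\sigma_i^4)$. The proofs of Lemma~\ref{lem:key} and
Theorem~\ref{thm:lower} use the loss only through \eqref{eq:brown}. They
therefore apply with $q(x)=x\tran A^{-1}x$ and $M=\tr A/p$. When $A=I$ we have
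$M=H=1$ and $\bs=p-2$, so ensemble minimaxity forces $k<p-4$.

In case 2, take $d_i=\sigma_i^{-4}$. In case 1, pass to the observation
$\Sigma^{-1}X$, which has mean $\Sigma^{-1}\theta$ and variances
$\sigma_i^{-2}$. The original loss becomes the weighted loss with
$d_i=\sigma_i^4$, so again $A=I$. The transformed prior is still in $\Pi_k$,
and ordinary minimaxity implies ensemble minimaxity in the new coordinates.
\end{proof}

\section{The eigenvalue problem}\label{app:eig}

The constant $\be^2$ is the best constant in the Hardy inequality
\[
 4M\int\|\nabla f\|^2\rd x\ge\be^2\int\frac{w(u)}{r^2}f^2\rd x .
\]
The connection between such inequalities and eigenvalue problems on the sphere
is standard; see \citet{HL15}. We need only the spherical problem.

\begin{proof}[Proof of Proposition~\ref{prop:eig}]
The weight $w$ is smooth, positive, and invariant under permutations and sign
changes. Also $Ew=H$, and $\mathcal H(\psi)=E[w\psi^2]$ for permutation
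invariant $\psi$. Minimize $\mathcal E(\psi)/E[w\psi^2]$ over all nonzero
$\psi$ in the Sobolev space $H^1(S)$. This is a principal eigenvalue problem
for an elliptic operator on a compact connected manifold. Its minimizer is
unique up to a scalar multiple, is smooth, and can be taken strictly positive.
By uniqueness it has all the symmetries of $w$. So it attains \eqref{eq:be},
and \eqref{eq:EL} is its Euler equation.

By Cauchy--Schwarz, $1/q(u)\le u\tran Au$, with equality only when $u$ is an
eigenvector of $A$. Averaging over permutations gives $w\le M$, with equality
at the coordinate vectors. If the variances are all equal, then $w\equiv M$ and
$\be=\bs=p-2$. Otherwise $w<M$ almost everywhere, so
\[
 \be^2\ge(p-2)^2M\,E[\psi_0^2]/E[w\psi_0^2]>(p-2)^2 .
\]
In that case $w$ is not constant, so constants do not solve \eqref{eq:EL}.
Hence $\be<\bs$.

For \eqref{eq:gap}, write $\psi_0=a+\psi_1$ with $a=E\psi_0$, and put
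$\beta^2=E\psi_1^2$. Being even, $\psi_1$ contains no spherical harmonics of
odd degree. It contains none of degree two, since a quadratic form invariant
under permutations and sign changes is a multiple of $\|x\|^2$. So its
expansion starts at degree four or higher, and
$E\|\nabla_S\psi_1\|^2\ge4(p+2)\beta^2$. As $(p-2)^2+16(p+2)=(p+6)^2$,
\[
 \mathcal E(\psi_0)\ge M\{(p-2)^2a^2+(p+6)^2\beta^2\}.
\]
The triangle inequality and Cauchy--Schwarz now give
\[
 E[w\psi_0^2]\le\big(a\sqrt H+\beta\sqrt M\big)^2
 \le\left\{\frac{H}{(p-2)^2M}+\frac1{(p+6)^2}\right\}\mathcal E(\psi_0),
\]
which is \eqref{eq:gap}.
\end{proof}

\end{document}
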